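# The Price of Per-Round Safety in Contextual Combinatorial Semi-Bandits: Two Matroids versus Three

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner that selects up to $k$ arms per round may be required never to fall far below a baseline selection. Known interleaving algorithms need an additive reward and an exchangeable family of feasible sets, which excludes even bipartite matchings. We study arbitrary families, assuming $d$-dimensional linear means, oblivious contexts, and independent sub-Gaussian noise. Let $U=\sqrt{dkT}+dk$ be the unconstrained minimax rate over $T\ge d$ rounds.

For every monotone Lipschitz reward and every one-sided constraint (one that is monotone in each mean, in a known direction), a single one-round ratio determines the minimax regret, up to logarithmic factors and an additive $\widetilde O(U)$.

We then consider additive rewards with a loss of at most $b$ allowed in each round. On matchings, and on the common independent sets of two matroids, the worst-case regret is linear for $b<2$, while a polynomial-time algorithm attains $\widetilde O(U)$ for $b\ge2$. On three matroids with $b\ge3$, the minimax regret is $\widetilde\Theta(U+\min\{k\sqrt{dT/b},\,dk^2/b^2\})$. This last rate is also minimax on one matroid, with $b\ge2$, for monotone Lipschitz non-linear rewards whose increments lie in $[0,2]$.

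## 1. Introduction

In the contextual combinatorial semi-bandit problem, a learner sees the feature vectors of $N$ arms, plays a feasible set of at most $k$ arms, and observes a noisy reward for each played arm (Qin et al., 2014). Low cumulative regret does not protect the user who arrives during exploration. Conservative interleaving addresses this by requiring every played set to be nearly as good as a given baseline (Katariya et al., 2019; Takemura, 2023).

These works swap baseline arms for exploratory arms along a bijection under which every combination of swaps is feasible. Takemura (2023) shows that only the bases of strongly base-orderable matroids admit such bijections, and leaves non-linear rewards open. The theory thus covers neither the assignment of items to page positions nor a reward with a diversity term. It also does not say which property of the feasible sets makes safety expensive.

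This paper answers that question. Throughout, means are linear and lie in $[0,1]$, contexts are oblivious, and noise is independent. We write $U=\sqrt{dkT}+dk$, and $\widetilde O$ hides powers of logarithms of the parameters. We call safety *free* if the minimax regret is $\widetilde O(U)$ for all $T\ge d\ge2$.

Our first result covers every class of feasible families, monotone Lipschitz rewards, and one-sided constraints. Up to logarithmic factors and an additive $\widetilde O(U)$, the minimax regret is $d\,\Gamma(\tau)$, where $\tau\approx T/d$ and $\Gamma$ is a ratio involving one round and two mean vectors (Theorems 5.1 and 6.1).

For additive rewards and a per-round loss budget $b\ge1$, we reduce this ratio to a combinatorial quantity $\Pi(b)$. It compares the cost of forcing all arms of a set into a solution with the number that can be forced at cost $b$. Safety is free if $\Pi(b)=\widetilde O(k)$. If baselines are arbitrary, it is not free when $\Pi(9b)$ is polynomially larger than $k$ (Theorems 5.2 and 6.3).

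Table 1 lists the consequences. On two matroids, the worst-case regret drops from linear to the unconstrained rate exactly at $b=2$. A third matroid raises the budget needed for free safety to order $\sqrt k$. This separation is information-theoretic.

*Table 1.* Additive rewards with loss budget $b$. Logarithmic factors are omitted.

| Feasible sets | Regret beyond $U$ | Budget from which safety is free |
|---|---|---|
| Exchangeable sets (Takemura, 2023) | at most $k\sqrt{dT/b}$ | not determined there |
| **Matchings or two matroids**, $b\ge2$ | none | exactly $2$ |
| **Independent sets of toroidal graphs of degree $\le4$**, $b\ge4$ | at most $dk^2/b^3$ | $k^{1/3}$ |
| **$q\ge3$ matroids**, $q$ fixed, $b\ge q$ | $\min\{k\sqrt{dT/b},dk^2/b^2\}$, tight | $k^{1/2}$ |

Non-linear rewards show the same contrast. Adding two known gross-substitutes functions with bounded non-negative increments keeps safety free at a constant budget. Adding three does not, even under a cardinality constraint. The three-matroid rate is also an upper bound for every monotone Lipschitz reward with such increments on a fixed number of matroids, once $b$ exceeds a constant (Theorems 5.3, 5.4 and 6.5).

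The mechanism is as follows. If each mean is known to accuracy $\varepsilon$, a budget $b$ should pay for about $b/\varepsilon$ exploratory arms. On two matroids it does, because an exchange of any length wastes only one arm. On three matroids, the waste can be proportional to the size of the exchange, and the learner is held to $O(b)$ exploratory arms.

## 2. Related Work

### 2.1. Conservative Bandits

Wu et al. (2016) and Kazerouni et al. (2017) constrain the cumulative reward. Zhang et al. (2019), Du et al. (2021), and Hu et al. (2026) treat general combinatorial actions under cumulative guarantees, where a learner can save up for one arbitrary action. A per-round constraint forbids this.

Khezeli & Bitar (2020) and Moradipari et al. (2020) impose per-round constraints and explore through convex combinations of actions. The closest works are Katariya et al. (2019) and Takemura (2023), which replace convexity by exchangeability. We start from the model of the latter and keep its idea of exploring the arms with the widest intervals.

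### 2.2. Contextual Combinatorial Semi-Bandits

Qin et al. (2014) introduced the problem with monotone Lipschitz rewards. The rate $U$ appears in Takemura et al. (2021). Our selection rule is a form of information-directed sampling (Russo & Van Roy, 2018; Kirschner & Krause, 2018). Characterizing regret by a one-round quantity follows Foster et al. (2021). Their general bounds differ by an estimation-complexity factor, whereas our bounds in terms of $\Gamma$ match in $d$.

The $\log N$ case of Lemma 5.3 in Takemura (2023) applies Azuma's inequality to weights that depend on later rounds, so we do not use it. Ridge intervals of fixed-design width can fail under adaptive sampling (Lattimore, 2023; Hu & Simchi-Levi, 2026). Appendix B builds a substitute from sample splitting (Auer, 2002), corrections made on detected errors (Hardt & Rothblum, 2010), and description-length bounds (Dwork et al., 2015).

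### 2.3. Budgeted Combinatorial Optimization

Lemma 5.7 adapts the Lagrangian patching method of Berger et al. (2011). Chekuri et al. (2011) and Yuster (2012) prove related rounding results. We prove the form that we need, which loses one arm and allows valuated matroids.

## 3. Problem Setting

### 3.1. Conservative Semi-Bandits with General Tasks

For $\mu\in[0,1]^N$, write $\mu(I)=\sum_{i\in I}\mu(i)$. A *task* consists of:

- a family $\mathcal S$ of subsets of $[N]$, each of size at most $k\le N$;
- a reward $F(I,\mu)$;
- a baseline $B\in\mathcal S$;
- for each $\mu$, a family $\mathcal C(\mu)\subseteq\mathcal S$ of *safe* sets that contains $B$.

Let $\mathrm{Reg}(I,\mu)=\max_{A\in\mathcal S}F(A,\mu)-F(I,\mu)$.

Fix a class $\mathcal P$ of tasks, $T\ge d\ge2$, and $\delta\in(0,1/4]$. In round $t$, the learner sees a task from $\mathcal P$ and features $x_t(i)\in\mathbb R^d$. It plays a feasible set $I_t$ and observes $\mu_t(i)+\eta_t(i)$ for $i\in I_t$, where $\mu_t(i)=\theta^\top x_t(i)$ and $\theta$ is unknown. Its regret is $R(T)=\sum_t\mathrm{Reg}(I_t,\mu_t)$, with each term evaluated in that round's task.

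An algorithm is *safe* if, in every environment, all its sets are safe with probability at least $1-\delta$. Let $R^*(\mathcal P)$ be the infimum, over safe algorithms, of the worst-case expected regret.

We have three constraints in mind.

- **Itemwise.** Some bijection from $I$ to $B$ maps at most $m$ arms to strictly better arms (Takemura, 2023).
- **Floor.** Either $I=B$, or $F(I,\mu)$ is at least a known number.
- **Budget $b$.** $F(I,\mu)\ge F(B,\mu)-b$.

A budget $b$ implies the multiplicative constraint $F(I,\mu)\ge(1-\alpha)F(B,\mu)$ whenever $\alpha F(B,\mu)\ge b$.

### 3.2. Assumptions

The following three assumptions hold throughout.

**Assumption 3.1.** The tasks, $\theta\in[-1,1]^d$, and all $x_t(i)\in[-1,1]^d$ are fixed before play, and $\mu_t(i)\in[0,1]$.

**Assumption 3.2.** The variables $\eta_t(i)$ are independent, centered, and $1$-sub-Gaussian.

**Assumption 3.3.** For a known $\kappa\ge1$, we have $0\le F\le\kappa k$. If $\mu\le\mu'$, then $0\le F(I,\mu')-F(I,\mu)\le\mu'(I)-\mu(I)$.

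Assumption 3.2 is stronger than conditional sub-Gaussianity. We call a reward *quasi-additive* if $F(I,\mu)=h(I)+\mu(I)$ for a known $h$, and *additive* if $h=0$.

**Definition 3.4.** A task is *one-sided* if it comes with a set $B^-\subseteq[N]$ such that $\mathcal C(\mu)\subseteq\mathcal C(\mu')$ whenever $\mu'\le\mu$ on $B^-$ and $\mu'\ge\mu$ elsewhere.

A floor is one-sided with $B^-=\emptyset$. A budget on a quasi-additive reward is one-sided with $B^-=B$, since the means in $I\cap B$ cancel. By Hall's theorem, the itemwise constraint says that
$$|\{i\in B:\mu(i)\ge y\}|-|\{i\in I:\mu(i)\ge y\}|\le m\quad\text{for all }y.$$
Common arms cancel here too, so it is one-sided with $B^-=B$.

**Definition 3.5.** A quasi-additive task is a *two-constraint task* in either of the following cases.

1. The arms are the edges of a loopless graph, $\mathcal S$ consists of the edge sets obeying given upper bounds on degrees, and $h=0$.
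2. $\mathcal S$ consists of the common independent sets of two matroids, and $h=h_1+h_2$. Each $h_r$ is M$^\natural$-concave (gross substitutes; see Appendix A), and its domain is the independent sets of matroid $r$. Adding an arm changes $h_r$ by an amount in $[0,\sigma_r]$, where $1+\sigma_1+\sigma_2\le\kappa$.

Case 2 allows $h_1=h_2=0$. For additive rewards we take $\kappa=1$.

## 4. Proposed Algorithm

For a vector $w$ of widths, let
$$z(I,w)=\min\Big\{1,\sum_{i\in I}w(i)^2\Big\}.$$
Put $\tau=\lfloor T/(d-1)\rfloor$, so that $T/\tau\le2(d-1)$. The algorithm judges safety at the worst corner of a confidence box and regret at the top corner.

**Algorithm 1** (two-corner selection, for one-sided tasks). In round $t$:

1. Obtain $0\le\ell_t\le u_t\le1$ from Algorithm 2 in Appendix B.
2. Set $v_t=u_t$ on $B^-$ and $v_t=\ell_t$ elsewhere.
3. With a fixed tie-breaking rule, play
$$I_t\in\operatorname*{argmin}_{I\in\mathcal C(v_t)}\frac{\mathrm{Reg}(I,u_t)}{1/\tau+z(I,u_t-v_t)}.$$
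4. Pass the observations to Algorithm 2.

Step 3 need not be tractable. For two-constraint tasks, Section 5.3 replaces it by a polynomial-time rule. The intervals have the following guarantee, proved in Appendix B.

**Lemma 4.1.** *Suppose that each $I_t$ is a deterministic function of the current task and $(\ell_t,u_t)$. With probability at least $1-\delta$, Algorithm 2 runs in polynomial time, $\ell_t\le\mu_t\le u_t$ for all $t$, and*
$$\sum_t z(I_t,u_t-\ell_t)\le D,\qquad D=O\big(d\log^6(dNT/\delta)\big).$$

## 5. Regret Analysis

For a class of one-sided tasks, define
$$\Gamma(\tau)=\sup\ \min_{I\in\mathcal C(v)}\frac{\mathrm{Reg}(I,u)}{1/\tau+z(I,u-v)}.$$
The supremum is over tasks in $\mathcal P$ and vectors $0\le v\le u\le1$ that agree on $B^-$.

**Theorem 5.1.** *For every class of one-sided tasks, $R^*(\mathcal P)=\widetilde O(d\,\Gamma(\tau)+U)$.*

Now fix a quasi-additive task, a vector $v\in[0,1]^N$, and a non-empty subset $J$ of a feasible set. With $\mathrm{OPT}=\max_IF(I,v)$, define
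$$\lambda(J)=\mathrm{OPT}-\max_{I\supseteq J}F(I,v),\qquad n_b(J)=\max\{|I\cap J|:F(I,v)\ge\mathrm{OPT}-b\},$$
where $I$ ranges over $\mathcal S$. The *forcing ratio* of the class is
$$\Pi(b)=\sup\frac{|J|^2}{\max\{\lambda(J),b\}\,n_b(J)}.$$
The supremum is over tasks, $v$, and $J$ with $\lambda(J)\le2|J|$. Division by zero gives $\infty$.

**Theorem 5.2.** *For quasi-additive tasks with budget $b>0$, we have $\Gamma(\tau)\le2k+8H_k^2\,\Pi(b)$, where $H_k=\sum_{j\le k}1/j$. Hence $R^*(\mathcal P)=\widetilde O(U+d\,\Pi(b))$.*

**Theorem 5.3.** *For two-constraint tasks with budget $b\ge2\kappa$, we have $\Pi(b)\le4k/b$. A safe algorithm attains regret $\widetilde O(U)$. With probability at least $1-\delta$, it uses polynomially many arithmetic operations and oracle calls.*

**Theorem 5.4.** *Suppose that in every task, $\mathcal S$ consists of the common independent sets of $q$ matroids, and $0\le F(I+i,\mu)-F(I,\mu)\le\kappa$ whenever $I+i\in\mathcal S$. With budget $b\ge q\kappa$,*
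$$R^*(\mathcal P)=\widetilde O\Big(U+\min\Big\{k\sqrt{q\kappa dT/b},\ q\kappa dk^2/b^2\Big\}\Big).$$
*The tasks need not be quasi-additive or one-sided.*

**Proposition 5.5.** *Consider additive rewards on the independent sets of graphs that embed in the torus, have degree at most four, and have independence number at most $k$. For $b\ge4$, we have $\Pi(b)=\widetilde O(k/b+k^2/b^3)$. If also $b\le k/2$ and $2k$ is a perfect square, then $\Pi(b)=\Omega(k^2/b^3)$.*

We prove the theorems below and the proposition in Appendix C.

### 5.1. From One Round to Total Regret

**Lemma 5.6.** *Suppose that a deterministic rule maps each task and box $[\ell,u]$ to a set $I$ that is safe throughout the box and satisfies*
$$\mathrm{Reg}(I,u)\le\gamma\big(1/\tau+z(I,u-\ell)\big).$$
*Combined with Algorithm 2, it gives a safe algorithm with expected regret $\widetilde O(d\gamma+U)$.*

*Proof.* Apply Lemma 4.1 with failure probability $\delta/(\kappa kT)$. Failure adds at most $1$ to the expected regret. Otherwise every played set is safe.

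Let $w_t=u_t-\ell_t$ and $z_t=z(I_t,w_t)$. Assumption 3.3 gives
$$\mathrm{Reg}(I_t,\mu_t)\le\mathrm{Reg}(I_t,u_t)+w_t(I_t).$$
The first terms sum to at most $\gamma(2d+D)$. At most $D$ rounds have $z_t=1$, and in each of them $w_t(I_t)\le k$. In the other rounds, $w_t(I_t)\le\sqrt{kz_t}$. By Cauchy–Schwarz, $\sum_tw_t(I_t)\le Dk+\sqrt{DkT}$. ∎

*Proof of Theorem 5.1.* One-sidedness gives $\mathcal C(v_t)\subseteq\mathcal C(\mu)$ for every $\mu$ in the box. Also $0\le u_t-v_t\le u_t-\ell_t$. Thus Algorithm 1 satisfies Lemma 5.6 with $\gamma=\Gamma(\tau)$. ∎

### 5.2. Regret under a Loss Budget

*Proof of Theorem 5.2.* Fix $v\le u$. Every $I$ with $F(I,v)\ge\mathrm{OPT}-b$ lies in $\mathcal C(v)$. Let $A$ maximize $F(\cdot,u)$, and put $w=u-v$ and $W=w(A)\le k$. Then
$$F(A,v)+W=F(A,u)\ge\mathrm{OPT}.\tag{1}$$
If $W\le b$, then $A$ is safe and has zero regret under $u$. So assume $W>b$.

Sort the widths in $A$ as $w_1\ge w_2\ge\cdots$. The indices $j\le W/2$ contribute at most $W/2$ to their sum. Hence some $j>W/2$ satisfies $jw_j\ge W/(2H_k)$. Let $J$ consist of the $j$ widest arms of $A$.

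By (1), $\lambda(J)\le W<2j$. The definition of $\Pi(b)$ now gives a set $I$ with $F(I,v)\ge\mathrm{OPT}-b$ and $|I\cap J|\ge j^2/(W\Pi(b))$. For this set,
$$\sum_{i\in I}w(i)^2\ge\frac{(jw_j)^2}{W\Pi(b)}\ge\frac{W}{4H_k^2\Pi(b)},$$
$$\mathrm{Reg}(I,u)\le(\mathrm{OPT}+W)-(\mathrm{OPT}-b)\le2W.$$
Therefore $\mathrm{Reg}(I,u)\le\max\{2k,8H_k^2\Pi(b)\}\,z(I,w)$. ∎

### 5.3. Matchings and Two Matroids

Fix a two-constraint task, $v$, and a feasible $J$. Write $G(I)=F(I,v)$ and $c(I)=|I\cap J|$. Let $\Phi$ be the least concave function on $[0,|J|]$ with $\Phi(c(I))\ge G(I)$ for all $I\in\mathcal S$.

**Lemma 5.7.** *For every integer $s\in[0,|J|]$, some feasible $I$ has $c(I)=s$ and $G(I)\ge\Phi(s)-\kappa$.*

*Proof.* A supporting line of $\Phi$ at $s$ gives $\xi\in\mathbb R$ with
$$M:=\max_{I\in\mathcal S}\big(G(I)+\xi c(I)\big)=\Phi(s)+\xi s,$$
and maximizers $X,Y$ with $c(X)\le s\le c(Y)$. We may assume $c(X)<s$. Put $\omega=v+\xi\mathbf 1_J$.

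*Case 1: degree bounds.* At each vertex, form as many disjoint pairs as possible, each consisting of an incident edge of $X\setminus Y$ and an incident edge of $Y\setminus X$. A subset of $X\cup Y$ containing no pair is feasible, since each of its degrees is at most the larger of the degrees in $X$ and $Y$.

The pairs split $X\triangle Y$ into alternating paths and cycles. Switching a component in $X$ and switching it in $Y$ give feasible sets with opposite changes in $\omega$-weight. Both changes are therefore zero. Switch the components one at a time, and let $X',Y'$ be consecutive maximizers with $c(X')<s\le c(Y')$.

List their difference cyclically as $x_1,y_1,\dots,x_n,y_n$, with $x_r\in X'$ and $y_r\in Y'$, so that $y_r$ can be paired only with $x_r$ and $x_{r+1}$. For a path, pad with weight-zero dummies as needed. The numbers $\omega(y_r)-\omega(x_r)$ sum to zero. By starting just after a minimal partial sum, we may assume that all partial sums are non-negative. Define
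$$P_r=(X'\setminus\{x_1,\dots,x_r\})\cup\{y_1,\dots,y_r\},$$
and let $R_r=P_r-x_{r+1}$ for $r<n$ and $R_n=P_n$. Each $R_r$ is feasible, and $\omega(P_r)\ge M$.

Take the first $r$ with $c(R_r)\ge s$. Then $r\ge1$ and $P_r=R_{r-1}+y_r$, so $c(R_r)=c(P_r)=s$. Hence $G(R_r)\ge v(P_r)-1\ge\Phi(s)-1$.

*Case 2: two matroids.* Pad all sets to size $N$ with dummies as in Appendix A, and let $v$ and $\omega$ vanish on the dummies. By Theorem A.1, there is a vector $\pi$ such that
$$\mathcal B_1=\operatorname{argmax}(h_1+\omega-\pi),\qquad\mathcal B_2=\operatorname{argmax}(h_2+\pi)$$
are base families of matroids whose common bases are the maximizers of $G+\xi c$.

Let $f$ minimize $\pi$ on $X\setminus Y$. We maintain a set $R\subseteq X\cup Y$ of size $N-1$ and an element $e\in X\setminus Y$ with
$$R+e\in\mathcal B_1,\qquad R+f\in\mathcal B_2.\tag{2}$$
The non-dummy part of such an $R$ is feasible. Adding the two optimal values gives
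$$M=h_1(R+e)+h_2(R+f)+\omega(R+e)+\pi(f)-\pi(e)\le G(R)+\kappa+\xi c(R+e).\tag{3}$$

Start with $R=X-f$ and $e=f$. While $c(R)<s$, proceed as follows. Base exchange in $\mathcal B_1$ gives $y\in Y\setminus R$ with $R+y\in\mathcal B_1$. In the second matroid, the circuit in $R+f+y$ is not contained in $Y$. So some $x\in(R+f)\setminus Y$ has $R+f+y-x\in\mathcal B_2$.

- If $x=f$, then $R+y$ is a maximizer with $c(R+y)\le s$. If equality holds, we are done. Otherwise restart with $X=R+y$, which decreases $|X\setminus Y|$.
- If $x\ne f$, replace $(R,e)$ by $(R+y-x,\,x)$. This preserves (2), decreases $|R\setminus Y|$, and leaves $c(R+e)\le s$.

The process therefore terminates. If it ends with $c(R)\ge s$, then $c(R)=c(R+e)=s$, and (3) gives $G(R)\ge\Phi(s)-\kappa$. ∎

*Proof of Theorem 5.3.* Let $j=|J|$ and $\lambda=\lambda(J)$. We show that
$$n_b(J)\ge\frac{jb}{4\max\{\lambda,b\}},\tag{4}$$
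which gives $\Pi(b)\le4k/b$. If $\lambda\le b$, then $n_b(J)=j$. So let $\lambda>b$, and let $O$ maximize $G$.

Any arm of $J$ can be inserted into $O$ after deleting at most two arms. This costs at most $2\kappa\le b$, so $n_b(J)\ge1$.

Put $y=j(b-\kappa)/\lambda$ and $s=\lfloor y\rfloor$. If $s\le c(O)$, then $n_b(J)\ge s$. Otherwise, concavity between $c(O)$ and $j$ gives
$$\Phi(s)\ge\mathrm{OPT}-\lambda s/j\ge\mathrm{OPT}-b+\kappa,$$
and Lemma 5.7 again gives $n_b(J)\ge s$. Thus $n_b(J)\ge\max\{1,\lfloor y\rfloor\}\ge y/2\ge jb/(4\lambda)$.

For the algorithm, use the rule in Section 5.2, with the set constructed for (4) and with $4k/b$ in place of $\Pi(b)$. Lemma 5.6 gives the regret bound.

The function $\Phi$ has at most $k+1$ vertices. Its endpoints, and then the remaining vertices, are found by $O(k)$ maximizations of $G+\xi c$, taking $-\xi$ to be the slope of the current chord. Each maximization is a weighted degree-constrained subgraph problem or a valuated matroid intersection problem. The walks in Lemma 5.7 take polynomially many steps. ∎

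### 5.4. General Non-Linear Rewards

*Proof of Theorem 5.4.* Fix a box $[\ell,u]$. Let $A$ maximize $F(\cdot,u)$, and put $w=u-\ell$ and $W=w(A)\le k$. If $F(A,\ell)\ge F(B,u)-b$, play $A$, which is safe throughout the box. Otherwise,
$$W\ge F(A,u)-F(A,\ell)>\mathrm{Reg}(B,u)+b.$$

Let $n=\lfloor b/(q\kappa)\rfloor$, so that $1\le n<|A|$. Let $J$ consist of the $n$ widest arms of $A$. In each matroid, augmentation makes $B\cup J$ independent by deleting at most $n$ arms of $B\setminus J$. Make all these deletions and play the resulting set $I$.

For every $\mu$, we have $F(I,\mu)\ge F(I\cap B,\mu)\ge F(B,\mu)-b$. Hence $I$ is safe and $\mathrm{Reg}(I,u)\le W$. Moreover, $z(I,w)\ge\min\{1,nW^2/k^2\}$. Since $W>b$,
$$\frac{W}{1/\tau+nW^2/k^2}\le\min\Big\{k\sqrt{\tau/n},\ \frac{k^2}{nb}\Big\}.$$
Apply Lemma 5.6 with $\gamma$ equal to $k$ plus this minimum, and use $n\ge b/(2q\kappa)$. ∎

## 6. Lower Bounds

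All constructions use standard Gaussian noise. The explicit tasks have at most $2k$ arms.

**Theorem 6.1.** *For every class of one-sided tasks, $R^*(\mathcal P)\ge(d-1)\Gamma(\tau)/4$.*

*Proof.* Fix a task and a pair $v\le u$ from the definition of $\Gamma$, and let $g$ be their minimum ratio. Present this task in every round. Form $d-1$ blocks of $\tau$ rounds. In block $j$, use
$$x_t(i)=u(i)\mathbf e_1-(u(i)-v(i))\mathbf e_{j+1}.$$
In leftover rounds, use $u(i)\mathbf e_1$. Under $\theta^0=\mathbf e_1$, the means are always $u$. Under $\theta^j=\mathbf e_1+\mathbf e_{j+1}$, they are $v$ in block $j$ and $u$ elsewhere.

Number the rounds of block $j$ from $1$ to $\tau$. Let $\sigma$ be the first round with $\sum_{s\le\sigma}z(I_s,u-v)\ge1$, or $\tau$ if there is none. Let $E$ be the event that $I_1,\dots,I_\sigma\in\mathcal C(v)$. A safe algorithm has $\mathbb P_{\theta^j}(E)\ge3/4$.

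The event $E$ is determined by the transcript stopped just after $I_\sigma$ is chosen. Before round $\sigma$, no value of $z$ is truncated, and these values sum to less than $1$. By the chain rule, the divergence between the two laws of the stopped transcript is at most $1/2$. Pinsker's inequality gives $\mathbb P_{\theta^0}(E)\ge1/4$.

On $E$, the regret of the block under $\theta^0$ is at least
$$g\Big(\sigma/\tau+\sum_{s\le\sigma}z(I_s,u-v)\Big)\ge g.$$
Sum over the blocks and take the supremum over $g$. ∎

We include the standard argument for the term $U$.

**Lemma 6.2.** *If $\mathcal P$ contains an additive task with two disjoint feasible sets of size $k$, then $R^*(\mathcal P)=\Omega(U)$.*

*Proof.* Let $\theta_1=1$, and let the other coordinates be independent uniform signs. In block $j$, give the two sets means $1/2\pm\varepsilon\theta_{j+1}$ and all other arms mean $0$. The regrets of any feasible set under the two signs sum to at least $2k\varepsilon$.

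With $\varepsilon=1/2$, the first round of each block costs at least $k/2$ on average. With $\varepsilon=1/(4\sqrt{k\tau})$, the two signs give laws within total variation $1/4$, so each block costs at least $3k\varepsilon\tau/4$. The totals are $\Omega(dk)$ and $\Omega(\sqrt{dkT})$. ∎

**Theorem 6.3.** *Consider a class of additive tasks with budget $b\ge1$ in which any feasible set can be the baseline. If $\Pi(9b)>k$, then*
$$R^*(\mathcal P)\ge\frac{d-1}{16}\min\{b\tau,\Pi(9b)\}.$$

*Proof.* Take $(\mathcal S,v_0,J)$ whose ratio $P$ in the definition of $\Pi(9b)$ exceeds $k$. Write $j=|J|$, $n=n_{9b}(J)$, and $\lambda=\lambda(J)/9$. Then $n\le j/4$, since otherwise $P\le4j/(9b)\le k$. In particular $n<j$, so $\lambda>b$ and $P=j^2/(9\lambda n)$.

Let the baseline $B$ maximize $v_0$. Set
$$v=v_0/9,\qquad\varepsilon=4\lambda/j\le8/9,\qquad u=v+\varepsilon\mathbf 1_{J\setminus B}.$$
Every set in $\mathcal C(v)$, including $B$, has at most $n$ arms of $J$. Its $u$-value is therefore at most $v(B)+\varepsilon n$. Some superset of $J$ has $u$-value at least $v(B)-\lambda+\varepsilon(j-n)$.

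So every set in $\mathcal C(v)$ has regret at least $\varepsilon j/2-\lambda=\lambda$, and has $z\le n\varepsilon^2$. Hence
$$\Gamma(\tau)\ge\frac{\lambda}{1/\tau+16n\lambda^2/j^2}\ge\frac14\min\{b\tau,P\}.$$
Apply Theorem 6.1. ∎

In particular, suppose that $\Pi(9b)\ge\rho k$ with $\rho>1$. At the horizon $T=(d-1)\lceil\rho k\rceil$, we get $R^*(\mathcal P)=\Omega(\sqrt\rho\,U)$. Together with Theorem 5.2 and Proposition 5.5, this gives the threshold $k^{1/3}$ in Table 1.

For the last two theorems, the arms are the vertices of a bipartite multigraph that is a union of $q$ perfect matchings. Its sides are $A$ and the baseline $B$. Each perfect matching defines a partition matroid that allows at most one endpoint of each of its edges. The common independent sets of these $q$ matroids are the independent sets of the graph.

**Theorem 6.4.** *For additive rewards on $q\le k$ partition matroids and budget $0\le b<q$, the minimax regret is at least $(q-b)\lfloor k/q\rfloor T/8$. For $q=2$, this holds for bipartite matchings.*

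*Proof.* Use $\lfloor k/q\rfloor$ copies of $K_{q,q}$. Let $u=v=\beta\in(b/q,1)$ on $B$, and let $v=0$ and $u=1$ on $A$. A feasible set that meets $A$ loses at least $q\beta>b$ under $v$. So all sets in $\mathcal C(v)$ have $z=0$ and regret at least $q\lfloor k/q\rfloor(1-\beta)$. Let $\beta$ decrease to $b/q$ and apply Theorem 6.1. For $q=2$, the feasible sets are the matchings of disjoint four-cycles. ∎

**Theorem 6.5.** *For budget $b\ge1$, each of the following classes has minimax regret*
$$\Omega\Big(U+\min\Big\{k\sqrt{dT/b},\ dk^2/b^2\Big\}\Big).$$

1. *Additive rewards on three partition matroids.*
2. *Rewards $\mu(I)+h(I)$ on all sets of size at most $k$, where $h$ is the average of three partition-matroid rank functions.*

Matroid rank functions are M$^\natural$-concave. Theorem 5.4 matches these bounds, with $(q,\kappa)=(3,1)$ for $b\ge3$ and with $(q,\kappa)=(1,2)$ for $b\ge2$.

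*Proof.* Lemma 6.2 gives the term $U$; in class 2, take $h=0$. This term dominates when $b>k/4$, so assume $b\le k/4$.

Take the cubic graph of Theorem A.2, with $|A|=|B|=k$. Let $X\subseteq A$ and $Y\subseteq B$ both have size $j$. Split their indicator vectors into constant and orthogonal parts. This bounds the number of edges between them by $e(X,Y)\le3j^2/k+2\sqrt2\,j(1-j/k)$. Since $3-2\sqrt2>1/6$,
$$e(X,B\setminus Y)=e(A\setminus X,Y)\ge\frac{j(k-j)}{6k}.\tag{5}$$

In class 1, use the independent sets of the graph. In class 2, let $h(I)$ be one third of the number of edges that meet $I$. This is the average of the rank functions of the three matroids, and $h\le k=h(A)=h(B)$.

In both classes, set
$$\varepsilon=\max\Big\{\frac{2b}{k},\frac1{2\sqrt{b\tau}}\Big\}\le\frac12.$$
Let $u=v=1/2$ on $B$. On $A$, let $v=1/2-\varepsilon$ and $u=1/2+\varepsilon$.

Take a feasible $I$, and let $X=I\cap A$ and $j=|X|$. Since $|I|\le k$, we can choose $Y\subseteq B\setminus I$ of size $j$. In class 1, all edges from $X$ end in $B\setminus I$, so (5) gives $|B\setminus I|-j\ge j(k-j)/(18k)$. In class 2, no edge between $A\setminus X$ and $Y$ meets $I$. In either class,
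$$F(B,v)-F(I,v)\ge\varepsilon j+\frac{j(k-j)}{36k}.$$

If $I\in\mathcal C(v)$, the first term forces $j\le k/2$, and the second then forces $j\le72b$. Comparison with $A$ gives $\mathrm{Reg}(I,u)\ge\varepsilon k/2$, while $z(I,u-v)\le288b\varepsilon^2$. Since $1/\tau\le4b\varepsilon^2$,
$$\Gamma(\tau)\ge\frac{k}{584\,b\varepsilon}=\Omega\Big(\min\Big\{\frac{k^2}{b^2},\ k\sqrt{\tau/b}\Big\}\Big).$$
Theorem 6.1 completes the proof. ∎

## 7. Conclusion

For one-sided constraints, we characterized the minimax regret on arbitrary feasible families, up to logarithmic factors and the unconstrained rate. For additive rewards, the budget from which safety is free is $2$ on matchings and two matroids, about $k^{1/3}$ on toroidal conflict graphs of degree four, and about $\sqrt k$ on three matroids.

Three questions remain. A budget on a general non-linear reward need not be one-sided, and there we obtained the worst-case rate but no formula for each class. We do not know whether safety is free for matroid parity. Finally, our dependence on $d$ uses oblivious contexts and independent noise.

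## A. Known Results

A *valuated matroid* is a function $\psi$ from the subsets of a fixed size of a finite set to $\mathbb R\cup\{-\infty\}$, finite somewhere, with the following property. For all $X,Y$ and $x\in X\setminus Y$, some $y\in Y\setminus X$ satisfies
$$\psi(X)+\psi(Y)\le\psi(X-x+y)+\psi(Y-y+x).$$
Adding a linear function preserves this property.

A function $h$ on subsets of $[N]$, equal to $-\infty$ outside its domain, is *M$^\natural$-concave* if $X\mapsto h(X\cap[N])$ is a valuated matroid on the $N$-subsets of $[2N]$. We call the added elements dummies. The zero function on the independent sets of a matroid is an example.

**Theorem A.1** (Frank, 1981; Murota, 1996). *Let $\psi_1,\psi_2$ be valuated matroids whose sum is finite somewhere. There is a vector $\pi$ with*
$$\operatorname{argmax}(\psi_1+\psi_2)=\operatorname{argmax}(\psi_1-\pi)\cap\operatorname{argmax}(\psi_2+\pi).$$
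*Both families on the right are base families of matroids. A maximizer and $\pi$ can be computed with polynomially many evaluations and arithmetic operations.*

**Theorem A.2** (Marcus et al., 2018). *For every $k$, some sum of three $k\times k$ permutation matrices has operator norm at most $2\sqrt2$ on the vectors orthogonal to the all-ones vector.*

**Theorem A.3** (Gilbert et al., 1984). *The vertices of an $n$-vertex toroidal graph with non-negative vertex weights can be partitioned into $P,S,Q$ so that $|S|=O(\sqrt n)$, no edge joins $P$ to $Q$, and each of $P,Q$ has at most two thirds of the weight.*

**Theorem A.4** (Bollobás & Leader, 1991). *In the square toroidal grid on $n$ vertices, every vertex set $S$ has $\Omega(\sqrt{\min\{|S|,n-|S|\}})$ outgoing edges.*

## B. Confidence Intervals

Set
$$L=\lceil\log_2(TN)\rceil+2,\qquad\Lambda=\log(8L^2TN/\delta),\qquad K=\sqrt{8L\Lambda}.$$
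Each round $s$ is assigned to a level $j_s\in[L]$. At the start of round $t$, let $\hat\theta_j$ be the ridge estimate computed from level $j$, with matrix
$$V_j=\tfrac1d\mathrm{Id}+\sum_{s<t:\,j_s=j}\ \sum_{i'\in I_s}x_s(i')x_s(i')^\top.$$

For an arm $i$ with $x=x_t(i)$, put $s_j(i)=\|x\|_{V_j^{-1}}$. Let $a_j(i)\in\mathbb R^{[L]\times[T]\times[N]}$ have entry $x^\top V_j^{-1}x_s(i')$ at each observed index $(j,s,i')$ of level $j$, and zeros elsewhere.

For $j<L$, the algorithm keeps a vector $g_j$ in the same space, which is zero before round $1$. Define
$$\phi_j(i)=a_j(i)-a_{j+1}(i),\qquad\rho_j(i)=s_j(i)+s_{j+1}(i),$$
$$e_j(i)=x^\top(\hat\theta_j-\hat\theta_{j+1})-\langle\phi_j(i),g_j\rangle.$$

**Algorithm 2.** In round $t$:

1. For each $j<L$, while some arm has $|e_j(i)|>(K+1)\rho_j(i)$, take the first such arm and add $K\operatorname{sign}(e_j(i))\phi_j(i)/\rho_j(i)$ to $g_j$. Call this a *correction*.
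2. Let $\hat\mu(i)=x_t(i)^\top\hat\theta_1-\sum_{j<L}\langle\phi_j(i),g_j\rangle$. Output the endpoints $\hat\mu(i)\pm2(K+1)\sum_js_j(i)$, clipped to $[0,1]$.
3. Once $I_t$ is chosen, let $j_t$ be the first maximizer of $\sum_{i\in I_t}s_j(i)^2$.

*Proof of Lemma 4.1.* Draw independent copies $\eta^1,\dots,\eta^L$ of the noise table, and let round $t$ use copy $j_t$. This does not change the law of the process, because $j_t$ is chosen before that round's noise. Write $\eta=(\eta^1,\dots,\eta^L)$.

We have $\|a_j(i)\|\le s_j(i)$. Since $\|\theta\|\le\sqrt d$ and $V_j\succeq\mathrm{Id}/d$,
$$\big|x^\top(\hat\theta_j-\theta)-\langle a_j(i),\eta\rangle\big|=\big|x^\top V_j^{-1}\theta\big|/d\le s_j(i).\tag{6}$$

*Progress of a correction.* Let $\Psi(g)=\langle g,\eta\rangle-\|g\|^2/2$. By (6), a correction vector $p$ added to $g_j$ satisfies $\langle p,\eta-g_j\rangle>K^2$ and $\|p\|\le K$. It therefore increases $\Psi(g_j)$ by at least $K^2/2$. On the other hand, $\Psi(g_j)\le(\|\eta^j\|^2+\|\eta^{j+1}\|^2)/2$. Hence the loops terminate.

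Let $M_j$ count all corrections at levels $j$ and above during the whole run. With probability at least $1-\delta/4$, every entry of $\eta$ has square at most $2\Lambda$. Then $M_1\le2\|\eta\|^2/K^2\le TN/2$, which also bounds the running time.

*Corrections become rarer at higher levels.* A correction is described by its level, round, arm, and sign. Fix $j\ge2$ and any list of $n$ such descriptions at levels $j-1$ and above. Replay the process, replacing the loops at those levels by the listed corrections, and ignoring entries with $\rho=0$.

The replay reads only the estimates $\hat\theta_1,\dots,\hat\theta_{j-1}$. It is therefore a function of $\eta^1,\dots,\eta^{j-1}$. For the true list, it reproduces the true run.

For $j'\ge j$, the final replayed vector $g_{j'}$ is supported on copies $j$ and above. Independence gives $\mathbb E\exp\Psi(g_{j'})\le1$. There are at most $(2LTN)^n$ lists of length $n$. By Markov's inequality, $\Psi(g_{j'})\le(n+1)\Lambda$ holds for all $j$, $j'$, and lists, except with probability
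$$L^2\sum_{n\ge0}(2LTN)^ne^{-(n+1)\Lambda}\le\delta/4.$$

Apply this to the true list. Each level $j'\ge j$ makes at most $(M_{j-1}+1)/(4L)$ corrections, so $M_j\le(M_{j-1}+1)/4$. As these are integers, $M_j\le M_{j-1}/2$. By the choice of $L$, we get $M_{L-1}=0$.

*Coverage.* The true run now equals the replay with $j=L$ and the empty list. In that replay, $a_L(i)$ and $s_L(i)$ are independent of $\eta^L$. So, except with probability $\delta/4$, we have $|\langle a_L(i),\eta\rangle|\le\sqrt{2\Lambda}\,s_L(i)$ for all rounds and arms.

Telescoping gives $\hat\mu(i)=x^\top\hat\theta_L+\sum_{j<L}e_j(i)$. By (6) and the stopping condition of the loops,
$$|\hat\mu(i)-\mu_t(i)|\le(1+\sqrt{2\Lambda})s_L(i)+(K+1)\sum_{j<L}\rho_j(i)\le2(K+1)\sum_js_j(i).$$

*Total width.* Let $y_t=\sum_{i\in I_t}s_{j_t}(i)^2$. Cauchy–Schwarz and step 3 give
$$z(I_t,u_t-\ell_t)\le16(K+1)^2L^2\min\{1,y_t\}.$$
Round $t$ multiplies $\det V_{j_t}$ by at least $1+y_t$. Over the whole run, each determinant grows by a factor of at most $(1+dkT)^d$. Using $\min\{1,y\}\le2\log(1+y)$, we obtain the lemma with
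$$D=32(K+1)^2L^3d\log(1+dkT).\qquad∎$$

## C. Proof of Proposition 5.5

*Upper bound.* Fix $v$ and $J$. Let $O$ be an optimal independent set, and let $A\supseteq J$ have value $\mathrm{OPT}-\lambda$, where $\lambda=\lambda(J)$. For $X\subseteq A\setminus O$, let $\mathcal N(X)$ be its neighbors in $O$.

The set $I_X=(O\setminus\mathcal N(X))\cup X$ is feasible. Its loss is $\mathrm{loss}(X)=v(\mathcal N(X))-v(X)$, which is non-negative by the optimality of $O$. Also $\mathrm{loss}(A\setminus O)\le\lambda$.

Starting from $A\setminus O$, recursively split every set $X$ whose loss exceeds $b$. Such a set has $|X|\ge2$, because $b\ge4$. To split it, apply Theorem A.3 to $X\cup\mathcal N(X)$, with weight one on $X$ and zero elsewhere. Distribute $X\cap S$ between $X\cap P$ and $X\cap Q$ to obtain parts $X_1,X_2$ of size at most $2|X|/3$. Every common neighbor of the two parts lies in $S$ or is adjacent to $S$. Hence
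$$\mathrm{loss}(X_1)+\mathrm{loss}(X_2)\le\mathrm{loss}(X)+O(\sqrt{|X|}).$$

The recursion has depth $r=O(\log k)$. Let $m$ be the largest number of sets split at one depth. The sets at each depth are disjoint, so the error terms total $O(r\sqrt{mk})$. Since losses are non-negative, $mb\le\lambda+O(r\sqrt{mk})$. Thus $m=O(\lambda/b+r^2k/b^2)$.

There are at most $rm+1$ leaves. Their sets $I_X$ cover $J$, and each loses at most $b$. So $n_b(J)\ge|J|/(rm+1)$, which gives $\Pi(b)=\widetilde O(k/b+k^2/b^3)$.

*Lower bound.* Take the square toroidal grid on $2k$ vertices. Its side is even, so it is bipartite, with color classes $A$ and $O$. Let $v=1$ on $O$, let $v=1-2b/k$ on $A$, and take $J=A$. Then $\mathrm{OPT}=k$ and $\lambda(J)=2b$.

Suppose that $I$ loses at most $b$, and let $X=I\cap A$. Then
$$\big(|\mathcal N(X)|-|X|\big)+2b|X|/k\le b,$$
and both terms are non-negative by regularity. The set $X\cup\mathcal N(X)$ therefore has at most $3k/2$ vertices. It has $4(|\mathcal N(X)|-|X|)\le4b$ outgoing edges. Theorem A.4 gives $|X|=O(b^2)$, so $\Pi(b)=\Omega(k^2/b^3)$. ∎
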